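# Exact optimal designs for regression models with autoregressive errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For AR(2) errors, Dette, Pepelyshev and Zhigljavsky (2016) recommend spending two observations at each end of the design interval. We ask when this is exactly optimal for a given number $n$ of observations. In the location model we find all optimal designs, for every $n\ge4$, every interval and every continuous AR(2) process. As the interval grows, the optimal design has first two doubled end points, then exactly one, and then none. Thus for each $n$ there is a range of lengths in which no symmetric design is optimal. For errors of any order $p$ and a general regression function, we give a necessary and sufficient condition for $p$ observations to merge at an end point in all large optimal designs.

Keywords and Phrases: linear regression; correlated observations; exact optimal design; BLUE; continuous autoregressive model; symmetry breaking

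AMS Subject classification: Primary 62K05; Secondary 62M10

## 1 Introduction

Consider the one-parameter regression model
$$y(t)=\theta f(t)+\varepsilon(t),\qquad t\in[A,B],$$
where $f$ is known and $\varepsilon$ is a stationary continuous autoregressive process of order $p$. An exact design consists of $n$ observation times. It is optimal if it minimizes the variance of the best linear unbiased estimator (BLUE) of $\theta$.

For $p=1$ the Markov property turns the information into a sum over the gaps between design points. In the location model $f\equiv1$ the equidistant design is then optimal [see Kiseľák and Stehlík (2008), Dette, Kunert and Pepelyshev (2008), Zagoraiou and Baldi Antognini (2009)].

For $p\ge2$ the process is differentiable and not Markov. Asymptotically optimal designs for such errors go back to Sacks and Ylvisaker (1970), Wahba (1971) and Hájek and Kimeldorf (1974). Eubank, Smith and Smith (1981, 1982) studied exact designs for integrated Brownian motion. In this line of work, either derivatives are supplied free of charge at the design points, or the optimal estimator needs no derivatives at the boundary. We borrow from it, and from optimal quadrature [Karlin (1972)], the idea that first derivatives at optimally placed interior points may carry no additional information.

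Dette, Pepelyshev and Zhigljavsky (2016) found that for AR(2) errors the limiting estimator uses $y'(A)$ and $y'(B)$; the general theory is in Dette, Pepelyshev and Zhigljavsky (2019). They proposed designs consisting of $K$ interior points and two neighbouring points at each end, and showed numerically that these are very efficient. But a second observation at an end point is an observation withheld from the interior. The purpose of this paper is to decide when that exchange pays. To our knowledge, the exact optimal designs have not previously been determined for all $n$ for any stationary differentiable error process on an interval.

Section 2 extends the design problem to coinciding points. Section 3 treats arbitrary $p$ and $f$, and characterizes the end points at which $p$ observations merge exactly (Theorem 3.1). Section 4 is devoted to $p=2$ and solves the location model completely (Theorem 4.1). The design proposed in 2016, with its boundary pairs merged, turns out to be exactly optimal up to a critical length of the interval. Beyond that length it is beaten by an asymmetric design. Section 5 contains examples.

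## 2 Exact designs with coinciding points

Let $L=D^p+\beta_{p-1}D^{p-1}+\dots+\beta_0$, where $D=d/dt$ and all characteristic roots have negative real parts. Let $L^*$ be obtained by replacing $D$ by $-D$. The error process is the stationary solution of $L\varepsilon=\sigma\dot W$, and $\rho$ is its covariance function. Its reproducing kernel Hilbert space is the Sobolev space $H=H^p(\mathbb R)$ with
$$\langle u,v\rangle=\sigma^{-2}\int_{\mathbb R}Lu\,Lv\,dt .$$
We assume throughout that $f\in C^{2p}[A,B]$ and that $z=\sigma^{-2}L^*Lf$ is not identically zero.

A design is a vector $\xi=(t_1,\dots,t_n)$ with $A\le t_1\le\dots\le t_n\le B$. At a point of multiplicity $k$ we observe $y,y',\dots,y^{(\min(k,p)-1)}$. We say that $v$ *vanishes on* $\xi$ if the same derivatives of $v$ are zero. The information, that is, the reciprocal variance of the BLUE, is [Parzen (1961)]
$$I(\xi)=\max_\Lambda\{2\Lambda f-\operatorname{Var}(\Lambda\varepsilon)\}=\min\{\|v\|^2: v-f\text{ vanishes on }\xi\},\tag{2.1}$$
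where $\Lambda$ ranges over linear combinations of the observed functionals.

The maximizer $\Lambda_\xi$ and the minimizer $u_\xi$ are related by $\Lambda_\xi v=\langle u_\xi,v\rangle$, and the BLUE is $\Lambda_\xi y/I(\xi)$. We call the coefficients of $\Lambda_\xi$ *weights*. The function $u_\xi$ solves $L^*Lu=0$ between design points, $L^*u=0$ to the left of $t_1$, and $Lu=0$ to the right of $t_n$. Integration by parts shows that the weight of $y^{(p-1)}(\tau)$ is
$$\omega=\sigma^{-2}\{u_\xi^{(p)}(\tau-)-u_\xi^{(p)}(\tau+)\}.\tag{2.2}$$
Put $r=f-u_\xi$. If $R$ is a functional such that $\Lambda_\xi+R$ involves only observations of another design $\xi'$, then (2.1) gives
$$I(\xi')\ge I(\xi)+2Rr-\operatorname{Var}(R\varepsilon).\tag{2.3}$$

Let $u_*\in H$ be the extension of $f$ which solves $L^*u=0$ on $(-\infty,A)$ and $Lu=0$ on $(B,\infty)$. Integrating by parts again,
$$\zeta(v):=\langle u_*,v\rangle=\int_A^Bzv\,dt+\sum_{j<p}\{c_{j,A}v^{(j)}(A)+c_{j,B}v^{(j)}(B)\},\tag{2.4}$$
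where $c_{p-1,A}=(-1)^{p-1}\sigma^{-2}L^*f(A)$ and $c_{p-1,B}=\sigma^{-2}Lf(B)$. The BLUE based on the whole trajectory has variance $D^*=1/\|u_*\|^2$. Since $u_\xi$ is an orthogonal projection of $u_*$, the loss of information is
$$E(\xi):=1/D^*-I(\xi)=\max\{2\zeta(v)-\|v\|^2: v\text{ vanishes on }\xi\}.\tag{2.5}$$
The maximum is attained at $v=u_*-u_\xi$, for which $\zeta(v)=\|v\|^2=E(\xi)$.

The first lemma shows that coinciding points merely close the ordinary design problem.

**Lemma 2.1.** *The function $I$ is continuous on the set of $n$-point designs. Hence an optimal design exists, and its information is the supremum of $I$ over designs with $n$ distinct points.*

*Proof.* Let $\xi_j\to\xi$. Divided differences of order less than $p$ on merging points converge to derivatives, both for $f$ and, in mean square, for $\varepsilon$. The first formula in (2.1) therefore gives $\liminf I(\xi_j)\ge I(\xi)$.

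For the reverse inequality put $w=u_*-u_\xi$, and correct $u_\xi$ near each point $\tau$ of $\xi$. Let $k$ be the multiplicity of $\tau$.

- If $k\ge p$, add $\chi((t-\tau)/\delta)w(t)$, where $\chi$ is a smooth cutoff equal to one near zero. The norm of this term tends to zero with $\delta$, because $w\in H^p$ has a zero of order $p$ at $\tau$.
- If $k<p$, add a fixed cutoff times the polynomial of degree less than $k$ which interpolates $w$ at the $k$ points of $\xi_j$ near $\tau$. This term tends to zero as $j\to\infty$.

For large $j$ the corrected function is admissible for $\xi_j$ in the second formula in (2.1). Hence $\limsup I(\xi_j)\le I(\xi)$. ∎

**Lemma 2.2.** *In an optimal design no multiplicity exceeds $p$, and at every point the highest observed derivative has non-zero weight.*

*Proof.* Otherwise one observation can be deleted without changing $u_\xi$. As $z\not\equiv0$, there is a point $s$ outside the design with $r(s)\ne0$. By (2.3), with $Rv$ a small multiple of $v(s)$, an observation at $s$ strictly increases $I$. ∎

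## 3 Autoregressive errors of arbitrary order

In this section $\xi$ is an optimal $n$-point design.

### 3.1 Moving one observation

Let $p\ge2$, and let $\tau\in(A,B)$ be a simple point of $\xi$, with weight $w\neq0$. Take $Rv=w\{v(\tau+\delta)-v(\tau)\}$ in (2.3). The gain is $2w\delta r'(\tau)+o(\delta)$, so $r'(\tau)=0$.

Next let $\tau$ have multiplicity $p$, and let $\omega\ne0$ be the weight of $y^{(p-1)}(\tau)$. Move one copy of $\tau$ to $\tau+\delta$, and replace $v^{(p-1)}(\tau)$ in $\Lambda_\xi$ by $(p-1)!$ times the divided difference at $\tau,\dots,\tau,\tau+\delta$. By Taylor's formula this corresponds to
$$Rv=\omega\int_0^\delta(1-s/\delta)^{p-1}v^{(p)}(\tau+s)\,ds .$$
Since $d\varepsilon^{(p-1)}$ equals $\sigma\,dW$ plus a drift,
$$\operatorname{Var}(R\varepsilon)=\frac{\sigma^2\omega^2|\delta|}{2p-1}+o(\delta).$$
For $\pm\delta>0$ the gain in (2.3) is therefore $\Gamma_\pm|\delta|+o(\delta)$, where
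$$\Gamma_\pm=\pm\frac{2\omega}{p}\,r^{(p)}(\tau\pm)-\frac{\sigma^2\omega^2}{2p-1}.$$

Suppose that $\tau$ is interior. By (2.2), $r^{(p)}(\tau+)-r^{(p)}(\tau-)=\sigma^2\omega$, so
$$\Gamma_++\Gamma_-=2\sigma^2\omega^2\Big(\frac1p-\frac1{2p-1}\Big).$$
This is positive for $p\ge2$, which contradicts optimality.

Suppose instead that $\tau=A$ and $L^*f(A)=0$. The functions $u_\xi$ and $f$ have the same derivatives of order less than $p$ at $A$, and $L^*u_\xi(A-)=0$. Hence $u_\xi^{(p)}(A-)=f^{(p)}(A)$, and (2.2) gives $r^{(p)}(A+)=\sigma^2\omega$. Then $\Gamma_+>0$, which is again a contradiction.

### 3.2 Merging at an end point

Now suppose that $L^*f(A)\ne0$. Below, $C_1,C_2,C$ and $d_0$ are positive constants independent of $n$ and $\xi$. The minimal loss $E_n=E(\xi)$ tends to zero, because $u_{\xi'}\to u_*$ along nested designs $\xi'$ that become dense.

For $0<d\le t_p-A$ define
$$v_d(t)=d^{-p}(t-A-d)^p\prod_{i<p}\big(t-\min(t_i,A+d)\big),\qquad A\le t\le A+d.$$
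Extend $v_d$ by zero to the right. Extend it to the left by a fixed cutoff times its Taylor polynomial of degree $p-1$ at $A$. Then $v_d\in H$, and $v_d$ vanishes on $\xi$.

All zeros of the displayed polynomial lie in $[A,A+d]$, so $v_d^{(j)}=O(d^{p-1-j})$ on this interval. The terms of $v_d^{(p-1)}(A)$ in Leibniz' rule have a common sign, and one of them has modulus $(p-1)!$. By (2.4), for $d\le d_0$,
$$|\zeta(v_d)|\ge C_1,\qquad \|v_d\|^2\le C/d .$$
A suitable multiple $w_d$ of $v_d$ therefore satisfies
$$2\zeta(w_d)-\|w_d\|^2\ge C_2d.\tag{3.1}$$
By (2.5), $C_2\min(t_p-A,d_0)\le E_n$. Hence $t_p-A\to0$, uniformly over optimal designs.

Suppose that $n$ is large and $d=t_p-A>0$. Let $\eta$ be the affine map with $\eta(A+d)=A$ and $\eta(B)=B$. Consider the $n$-point design
$$\xi'=(A,\dots,A,\eta(t_{p+1}),\dots,\eta(t_n)),$$
and put $E'=E(\xi')$ and $v'=u_*-u_{\xi'}$. The function $v'$ is zero on $(-\infty,A]$, since there it solves $L^*v=0$ with zero initial data. So $v=v'\circ\eta$ is zero on $(-\infty,A+d]$ and vanishes on $\xi$.

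The slope of $\eta$ is $1+O(d)$, and $|\eta(t)-t|\le Cd$ on $[A,B]$. Consequently
$$\|v\|^2\le(1+Cd)E',\qquad|\zeta(v)-\zeta(v')|\le Cd\sqrt{E'} .$$
The functions $v$ and $w_d$ are orthogonal, because their supports do not overlap. Using $v+w_d$ in (2.5), together with (3.1), we obtain
$$E_n\ge E'+d\big(C_2-CE'-2C\sqrt{E'}\big).$$
As $E'\le1/D^*$, this inequality first gives $E'\le E_n+O(d)\to0$. The bracket is then positive for large $n$, so $E_n>E'$. This is impossible, and therefore $t_p=A$.

### 3.3 General statement

Time reversal exchanges $A$ with $B$ and $L$ with $L^*$. Together with Lemma 2.2, the preceding arguments establish the following theorem.

**Theorem 3.1.** *Let $f\in C^{2p}[A,B]$ and $L^*Lf\not\equiv0$.*

*(i) If $p\ge2$, every interior point of an optimal design $\xi$ has multiplicity less than $p$, and $u_\xi'=f'$ at every simple interior point.*

*(ii) If $L^*f(A)\ne0$, then for all sufficiently large $n$ the point $A$ has multiplicity exactly $p$ in every optimal design. If $L^*f(A)=0$, then $A$ has multiplicity less than $p$ in every optimal design, for every $n$.*

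*(iii) The same holds at $B$, with $Lf(B)$ in place of $L^*f(A)$.*

For $p=2$ the two conditions read $Q_A\ne0$ and $Q_B\ne0$ in the notation of Dette, Pepelyshev and Zhigljavsky (2016). If either holds, no design with distinct points is optimal for large $n$.

## 4 Autoregressive errors of order two

Let $L=D^2+\beta_1D+\beta_0$ and $\sigma^2=2\beta_0\beta_1$, so that $\rho(0)=1$. Let $n\ge4$. We call $t_2,\dots,t_{n-1}$ the *inner* points of a design. By Lemma 2.2 and Theorem 3.1(i), the inner points of an optimal design are distinct, and each of them is a doubled end point or a simple interior point.

Let $\xi^+$ be the design $\xi$ with $y'$ observed in addition at all inner points. Then $I(\xi)\le I(\xi^+)$, and we call $\xi$ *tight* if equality holds. By (2.2), $\xi$ is tight if and only if $u_{\xi^+}''$ is continuous at every simple inner point. Theorem 3.1(i) gives $u_\xi=u_{\xi^+}$ for an optimal design, so **every optimal design is tight**.

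### 4.1 Regression functions with $z\ne0$

If both end points are doubled, (2.5) splits as
$$E(\xi^+)=\sum_{i=2}^{n-2}\mathcal E(t_i,t_{i+1}),\qquad \mathcal E(s,t)=\max_{\operatorname{supp}v\subset[s,t]}\Big\{2\int zv-\|v\|^2\Big\}.\tag{4.1}$$
Suppose that $z$ has no zero in $[A,B]$, and let $t_3,\dots,t_{n-2}$ minimize (4.1). The inner points are distinct, by the argument of Lemma 2.2. The minimum tends to zero as $n\to\infty$, and a bump function in (4.1) shows that the largest gap does so too.

On a gap $[s,t]$ the residual $r=f-u_{\xi^+}$ solves $L^*Lr=\sigma^2z$ with $r=r'=0$ at both ends. Rescaling the gap to unit length shows that, uniformly over the gaps,
$$r''(s+),\ r''(t-)=\sigma^2z(s)(t-s)^2(1+o(1))/12 .$$
For large $n$ all these one-sided derivatives thus have the sign of $z$.

Now shift both observations at an interior point $\tau$ by $\delta$, keeping the weights fixed. If $\omega$ is the weight of $y'(\tau)$, then by (2.2) the gain in (2.3) is
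$$2\omega\delta\,r''(\tau\pm)-\sigma^2\omega^2|\delta|+o(\delta)=\delta\omega\{r''(\tau+)+r''(\tau-)\}+o(\delta).$$
Hence $\omega=0$, and the minimizer of (4.1) is tight. Combining this with Theorem 3.1 gives a reduction to an additive problem, as for AR(1) errors.

**Proposition 4.1.** *Suppose that $z$ has no zero in $[A,B]$ and that $L^*f(A)$ and $Lf(B)$ are non-zero. For all large $n$, the optimal designs are exactly the designs $(A,A,t_3,\dots,t_{n-2},B,B)$ which minimize (4.1).*

### 4.2 The location model: contribution of a gap

From now on $f\equiv1$. Put
$$T=B-A,\quad m=n-3,\quad\lambda=\beta_1/2,\quad\kappa^2=\lambda^2-\beta_0,\quad c=\beta_0/(2\beta_1).$$
The three forms of the AR(2) covariance correspond to $\kappa>0$, to $\kappa=iq$ with $q>0$, and to $\kappa=0$. Let $S(t)=\sinh(\kappa t)/\kappa$, which means $\sin(qt)/q$ in the second case and $t$ in the third. Set $\bar h=\pi/q$ in the second case and $\bar h=\infty$ otherwise. Finally, define
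$$\phi(t)=e^{-\lambda t}S(t),\qquad\Phi(t)=\int_0^t\phi,\qquad\Psi(t)=\int_0^t\phi^2 .$$
Then $L\phi=0$, $\phi(0)=0$ and $\phi'(0)=1$. For $t\ge0$ we have $\rho=1-\beta_0\Phi$ and
$$2\beta_1\Psi=2\Phi-\beta_0\Phi^2-\phi^2.\tag{4.2}$$

The function $u=u_{\xi^+}$ satisfies $u=1$ and $u'=0$ at the inner points. It can therefore be computed on each gap separately.

*Inner gaps.* On a gap $[0,h]$ between inner points, $u$ is a combination of the two functions $\cosh((\lambda\pm\kappa)(t-h/2))$; for $\kappa=0$ we pass to the limit. Solving for the two coefficients gives
$$u''(0)=u''(h)=-\beta_0b(h),\qquad u'''(0)=-u'''(h)=\tfrac12\sigma^2g(h),\qquad\sigma^{-2}\int_0^h(Lu)^2=g(h),$$
where
$$b(h)=\frac{\sinh\lambda h-\lambda S(h)}{\sinh\lambda h+\lambda S(h)},\qquad g(h)=\frac{\cosh\lambda h-\cosh\kappa h}{\sinh\lambda h+\lambda S(h)}.\tag{4.3}$$

*End gaps.* Let $t_{n-1}=0$ and $t_n=x>0$. For $t\ge0$,
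$$u(t)=\rho(t)+\int_0^t\phi(t-s)Lu(s)\,ds .$$
By the Cauchy–Schwarz inequality, the constraint $u(x)=1$ is met at least cost by $Lu(s)=\beta_0\Phi(x)\phi(x-s)/\Psi(x)$ on $[0,x]$ and $Lu=0$ afterwards. Hence $u''(0+)=-\beta_0a(x)$ and $\sigma^{-2}\int_0^\infty(Lu)^2=G(x)$, where
$$a(x)=1-\frac{\phi(x)\Phi(x)}{\Psi(x)},\qquad G(x)=c\,\frac{\Phi(x)^2}{\Psi(x)},\qquad G(0)=0.\tag{4.4}$$
The left end is the mirror image of the right end. It contributes an additional $1$, because
$$(Lu)^2-(L^*u)^2=2\beta_1(u'^2+\beta_0u^2)' .$$

For a design with end gaps $x,x'\ge0$ and inner gaps $h_1,\dots,h_m>0$ we conclude that
$$I(\xi^+)=1+G(x)+G(x')+\sum_{i=1}^mg(h_i).\tag{4.5}$$
Moreover, $\xi$ is tight if and only if there is a number $\gamma$ such that
$$b(h_i)=\gamma\ \text{ for all }i,\qquad a=\gamma\ \text{ at each positive end gap}.\tag{4.6}$$
Differentiating (4.3) and (4.4) gives
$$g'=c(1-b^2),\qquad G'=c(1-a^2).\tag{4.7}$$

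**Lemma 4.1.** *The function $b$ is positive on $(0,\infty)$. On $(0,\bar h)$ it increases from $0$ to $1$, with $b'>0$. On the same interval, $a$ increases strictly from $-1/2$ to $1$.*

*Proof.* The claims about $b$ follow from $|\lambda S(h)|<\sinh\lambda h$ and from $S'/S<\lambda\coth\lambda h$ on $(0,\bar h)$. The limits of $a$ are immediate.

For the monotonicity of $a$ we use the following fact. If $K>0$ and $sK'(s)/K(s)$ is strictly decreasing, then so is $sK(s)/\int_0^sK$. Indeed, the reciprocal of the latter function is $\int_0^1K(\vartheta s)/K(s)\,d\vartheta$, and the integrand is strictly increasing in $s$.

Take $s=\Phi(t)$ as the variable for $0<t<\bar h$, and write $K(s)=\phi(t)$ and $P(s)=\phi'(t)=KK'$. Then $1-a=sK/\int_0^sK$, so it suffices to show that $sK'/K$ is strictly decreasing.

The derivative $K'=S'/S-\lambda$ is strictly decreasing and $K(0)=0$. Hence $s/K$ is increasing. Where $K'\le0$, the function $sK'/K=-(s/K)|K'|$ is therefore strictly decreasing.

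On the initial interval where $K'>0$, the equation $L\phi=0$ gives $P'=-\beta_1P/K-\beta_0<0$. Thus
$$sP'/P=-\beta_1s/K-\beta_0s/P$$
is strictly decreasing there. By the fact above, so is $sP/\int_0^sP=2sK'/K$. ∎

For oscillating covariances, (4.6) may also have solutions with gaps longer than $\bar h$. The next lemma will exclude them.

**Lemma 4.2.** *Let $\bar h<\infty$.*

*(i) If $h_1\le\bar h<h$ and $b(h_1)=b(h)$, then $g(h_1)>g(h)$.*

*(ii) If $x_1\le\bar h<x$ and $a(x_1)=a(x)$, then $G(x_1)>G(x)$.*

*Proof.* (i) Since $b(h)\le1$, we have $\sin qh\ge0$ and hence $h\ge2\bar h$. The ratio $\nu=\sin qh/\sinh\lambda h$ takes the same value at $h$ and $h_1$. This value is smaller than the value of the ratio at $\bar h/2$, so $h_1>\bar h/2$ and $\cos qh_1<0$. By (4.3),
$$\frac{2g(h)}{1+b(h)}=\coth\lambda h-\frac{\cos qh}{\sinh\lambda h}\le\coth\lambda h+\big(\sinh^{-2}\lambda h-\nu^2\big)^{1/2},$$
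and the corresponding relation at $h_1$ is an equality. For fixed $\nu$ the right side is strictly decreasing in $h$.

(ii) Since $a(x)\le1$, we have $\phi(x)\ge0$. The local extrema of $\rho$ are $(-1)^je^{-j\lambda\bar h}$, attained at $j\bar h$. Hence there is $s\in(0,\bar h)$ with $\Phi(s)=\Phi(x)$. As $\Psi(s)<\Psi(x)$, identity (4.2) gives $\phi(s)>\phi(x)$. So $a(s)<a(x)=a(x_1)$, and Lemma 4.1 gives $s<x_1$. Therefore $\Phi(x)<\Phi(x_1)$.

With $J=G/c$, division of (4.2) by $\Phi^2$ yields
$$2/\Phi=\beta_0+2\beta_1/J+(1-a)^2/J^2 .$$
For a fixed value of $a$, the quantity $J$ thus increases strictly with $\Phi$. ∎

### 4.3 Three candidates

Let $\xi$ be optimal. It is tight, so (4.6) holds with some $\gamma>0$.

Vary $h_1$ while keeping the other gaps fixed. Both $I(\xi)$ and $I(\xi^+)$ are smooth in $h_1$, and the first touches the second from below. By (4.5) and (4.7), their common derivative is $c(1-\gamma^2)$. A gap can always be shortened, so $\gamma\le1$. If $t_n-t_1<T$, it can also be lengthened, and then $\gamma=1$.

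No gap exceeds $\bar h$. Otherwise, replace each longer gap by the gap in $(0,\bar h]$ with the same value of $b$, or of $a$ in the case of an end gap. The new design is shorter and still satisfies (4.6). By Lemma 4.2 it has larger information.

Suppose that $\gamma=1$. Then $\bar h<\infty$, the inner gaps equal $\bar h$, and each end gap is $0$ or $\bar h$. At a doubled end point, $u''$ would equal $-\beta_0$ on both sides. The derivative would then have weight zero by (2.2), contrary to Lemma 2.2. So all $n-1$ gaps equal $\bar h$, and $T\ge(n-1)\bar h$.

Suppose that $\gamma<1$. Then $t_1=A$ and $t_n=B$. By Lemma 4.1 the inner gaps have a common length $h=h(\gamma)$. Some number $k\in\{0,1,2\}$ of the end gaps have a common positive length $x=x(\gamma)$, and the remaining end gaps are zero. These lengths satisfy
$$b(h)=a(x)=\gamma\in(0,1),\qquad mh+kx=T,\qquad h,x<\bar h.\tag{4.8}$$
In particular $T<(n-1)\bar h$.

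Let $x_0$ be the zero of $a$ in $(0,\bar h)$. Since $h(\gamma)$ and $x(\gamma)$ are strictly increasing, (4.8) has a solution exactly when $kx_0<T<(m+k)\bar h$, and this solution is unique. We denote the resulting design by $\xi_k$ and call $k$ its type. The design is unique, up to reflection when $k=1$, and it is tight.

**Proposition 4.2.** *If $T\ge(n-1)\bar h$, the optimal designs are those with all gaps equal to $\bar h$. Otherwise every optimal design is one of $\xi_0,\xi_1,\xi_2$. The information of $\xi_k$ is*
$$I_k(T)=1+mg(h)+kG(x).$$

### 4.4 Comparison of the candidates

Write $\gamma_k(T)$ for the solution of (4.8). By (4.7), $I_k'(T)=c(1-\gamma_k(T)^2)$. For $j<k$ we have $\gamma_k(T)<\gamma_j(T)$ whenever both are defined. Hence $I_k-I_j$ is strictly increasing on their common domain.

Suppose that type $k$ were optimal at $T$ and a type $j<k$ at some $T'>T$. Then $kx_0<T<T'<(m+j)\bar h$, so both functions are defined on $[T,T']$. This gives $I_k(T')>I_j(T')$, a contradiction. Thus *the optimal type cannot decrease as $T$ grows*.

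It remains to show that every type occurs. By Lemma 4.1, $G'$ increases on $(0,x_0)$ and decreases to zero on $(x_0,\bar h)$. So $G(x)/x$ has a unique maximizer $x^*$ in $(0,\bar h)$, and $x^*>x_0$. Put
$$\gamma^*=a(x^*),\qquad h^*=h(\gamma^*),\qquad\mu=G(x^*)/x^*=G'(x^*)=g'(h^*),\qquad T_k^*=mh^*+kx^*.$$
Let $M=1+m\{g(h^*)-\mu h^*\}$. For each candidate,
$$\Delta_k(T):=M+\mu T-I_k(T)=m\{g(h^*)+\mu(h-h^*)-g(h)\}+k\{\mu x-G(x)\}.\tag{4.9}$$
The second brace is non-negative by the choice of $\mu$. The first is non-negative because $g$ is strictly concave on $(0,\bar h)$, and it stays away from zero when $\gamma$ stays away from $\gamma^*$.

Now $\Delta_k(T)\to0$ as $T\to T_k^*$. For $j\ne k$ and $T$ near $T_k^*$, the value $\gamma_j(T)$, if defined, stays away from $\gamma^*$, because $T_j^*\ne T_k^*$. Hence *type $k$ is the only optimal type in a neighbourhood of $T_k^*$*.

There are consequently two switching points, $T_1\in(T_0^*,T_1^*)$ and $T_2\in(T_1^*,T_2^*)$. By Lemma 2.1, limits of optimal designs are optimal, and positive end gaps are never shorter than $x_0$. So both adjacent types are optimal at a switching point.

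Finally, let $n\to\infty$ with $T\in[T_0^*,T_2^*]$. From (4.8) we get $h-h^*=O(1/m)$ and $x\to x^*$, and then $m(h-h^*)=T-T_k^*+o(1)$. By (4.7), the last term in (4.9) is $O(|x-x^*|\,|\gamma-\gamma^*|)=o(1/m)$. Therefore
$$m\Delta_k(T)=\tfrac12|g''(h^*)|\,(T-T_k^*)^2+o(1).$$
Since $g''(h^*)\ne0$, the switching points approach the midpoints between consecutive values $T_k^*$.

### 4.5 General statement

Sections 4.2–4.4 together prove the main result.

**Theorem 4.1.** *Consider the location model with any continuous AR(2) error process on an interval of length $T$, and let $n\ge4$. Let $x^*$ maximize $G(x)/x$ on $(0,\bar h)$, and let $h^*\in(0,\bar h)$ solve $b(h^*)=a(x^*)$. There are numbers $T_1,T_2$ with*
$$(n-3)h^*<T_1<(n-3)h^*+x^*<T_2<(n-3)h^*+2x^*$$
*such that the optimal $n$-point designs are exactly the following, where $h$ and $x$ are given by (4.8).*

*(i) For $T<T_1$, both end points are doubled:*
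$$\xi_0=(A,\ A,\ A+h,\ \dots,\ B-h,\ B,\ B),\qquad h=T/(n-3).$$

*(ii) For $T_1<T<T_2$, exactly one end point is doubled. The optimal designs are*
$$\xi_1=(A,\ A,\ A+h,\ \dots,\ A+(n-3)h,\ B)$$
*and its mirror image. No symmetric design is optimal.*

*(iii) For $T_2<T<(n-1)\bar h$, no point is doubled:*
$$\xi_2=(A,\ A+x,\ A+x+h,\ \dots,\ B-x,\ B).$$

*(iv) For an oscillating covariance and $T\ge(n-1)\pi/q$, the optimal designs are those with all gaps equal to $\pi/q$.*

*At $T_1$ and $T_2$, both adjacent types are optimal. The minimal variance is $\{1+(n-3)g(h)+kG(x)\}^{-1}$ for $\xi_k$, and $\{1+(n-1)\coth(\lambda\pi/(2q))\}^{-1}$ in case (iv). As $n\to\infty$,*
$$T_1=(n-3)h^*+\tfrac12x^*+o(1),\qquad T_2=(n-3)h^*+\tfrac32x^*+o(1).$$

**Remark 4.1.** The equidistant design with distinct points, which is optimal for AR(1) errors, is never optimal in cases (i)–(iii). In fact $a<b$ on $(0,\bar h)$, so $x>h$ in (4.8).

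To see this, suppose that $a(x)=b(x)$ for some $x<\bar h$. The difference of the two gap solutions of Section 4.2 solves $L^*Lw=0$ on $[0,x]$, has a triple zero at $0$, and vanishes at $x$. It is a multiple of the convolution of $e^{-\lambda t}S(t)$ with $e^{\lambda t}S(t)$, which is positive on $(0,\bar h)$. So the two solutions coincide. But $Lu(x-)$ equals $0$ for one of them and $\beta_0(1-b(x))>0$ for the other. Hence $a\ne b$ on $(0,\bar h)$, and $a(0+)<b(0+)$ gives the claim.

**Remark 4.2.** The explicit solution is confined to $p=2$ and $f\equiv1$. For $p\ge3$, first derivatives no longer restore the Markov property, and we do not determine the positions of the interior points. All results concern a continuous design interval. For a grid of mesh $\Delta$ they describe the limit $\Delta\to0$.

## 5 Examples

### 5.1 Practical implementation

In case (i) the design does not depend on the autoregressive parameters. The weights follow from the values of $u''$ and $u'''$ in Section 4.2. With $g=g(h)$ and $b=b(h)$, the BLUE is
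$$\hat\theta=\frac1{1+mg}\Big[\frac{1+g}2\{y(A)+y(B)\}+\frac{1-b}{2\beta_1}\{y'(B)-y'(A)\}+g\sum_{i=1}^{m-1}y(A+ih)\Big].$$
In practice the doubled points are replaced by the pairs $A,A+\Delta$ and $B-\Delta,B$. By Lemma 2.1, the variance then tends to the optimal value as $\Delta\to0$. With $K=n-4$, this is the design used for the location model by Dette, Pepelyshev and Zhigljavsky (2016).

### 5.2 Practical performance

Let $\rho(t)=(1+\lambda|t|)e^{-\lambda|t|}$. For $\lambda=1$,
$$g(h)=\frac{\cosh h-1}{\sinh h+h},\qquad G(x)=\frac{(e^x-1-x)^2}{e^{2x}-1-2x-2x^2}.$$
Numerically, $\lambda h^*\approx1.900$ and $\lambda x^*\approx2.305$. So $\xi_0$ is the unique optimal design whenever $\lambda T\le1.89(n-3)$. The range of $T$ with asymmetric optimal designs has length tending to about $2.305/\lambda$.

Table 1 concerns $\lambda=T=1$, where $D^*=0.8$. Its last row is quoted from Table 3 of Dette, Pepelyshev and Zhigljavsky (2016), which uses the discrete AR(2) model with $\Delta=0.01$.

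*Table 1. Variance of the BLUE for $\lambda=T=1$.*

| $n$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| optimal design $\xi_0$ | 0.8002118 | 0.8000137 | 0.8000027 | 0.8000009 |
| nearly equidistant points | 0.82663 | 0.82022 | 0.81681 | 0.81443 |

Table 2 illustrates case (ii). Although the model is invariant under reflection of the interval, the asymmetric design is better than both symmetric candidates.

*Table 2. The three candidates for $\lambda=1$, $n=5$ and $T=T_1^*\approx6.104$.*

| design | points | variance |
|---|---|---|
| $\xi_0$ | 0, 0, 3.052, 6.104, 6.104 | 0.4147 |
| $\xi_1$ | 0, 0, 1.900, 3.799, 6.104 | 0.4046 |
| $\xi_2$ | 0, 1.874, 3.052, 4.230, 6.104 | 0.4078 |
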